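\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\logic}{\textbf{CMAEL(CD)}}
\newcommand{\vp}{\varphi}
\newcommand{\D}{\Delta}
\newcommand{\G}{\Gamma}
\newcommand{\dk}[1]{\mathbf{D}_{#1}}
\newcommand{\ck}[1]{\mathbf{C}_{#1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ap}{\mathsf{AP}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\arr}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\Rule}[1]{\textbf{(#1)}}

\begin{document}

\title{A short correctness proof for repaired tableaux for the full
  coalitional multiagent epistemic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
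\maketitle

\begin{abstract}
  The logic \logic\ has operators of common and distributed knowledge
  for every coalition of agents. Goranko and Shkatov characterized its
  satisfiable formulae by Hintikka structures and by an incremental
  tableau procedure. Both characterizations need repairs to the
  definition of a fully expanded set. We make these repairs and give a
  short, self-contained proof of both. A model is obtained from a
  Hintikka structure in one step, by splitting each distributed
  knowledge formula into bits held by the members of its coalition. On
  a formula of length $n$, the procedure runs in time $2^{O(n)}$ and,
  if the formula is satisfiable, yields a standard model with at most
  $2^{5n}$ states.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reasoning about a distributed system often involves both what a group
of agents knows in common and what it could learn by pooling its
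information~\cite{FHMV}. The \emph{full coalitional multiagent
epistemic logic} \logic\ expresses both notions for all non-empty
groups drawn from a finite set of agents. The main result of Goranko
and Shkatov~\cite[Theorems 4.5, 6.4 and 6.6]{GS} is that the following
are equivalent for a formula $\theta$ of this logic:
\begin{itemize}
\item $\theta$ is satisfiable in a standard model;
\item $\theta$ is satisfiable in a Hintikka structure;
\item the incremental tableau for $\theta$, which is computable in
  exponential time, is open.
\end{itemize}
Our purpose is to give a simpler proof of this result.

The statement has to be repaired first, because both equivalences fail
under the definitions printed in~\cite{GS}. One clause in the
definition of a fully expanded set is unsound, knowledge is not passed
back from a tableau state to its predecessor, and minimal expansions
can postpone an eventuality for ever. The Appendix gives a
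counterexample of each kind. The revised treatment by Ajspur, Goranko
and Shkatov~\cite{AGS} already avoids all three problems. We delete the
unsound clause, along with an unnecessary one, and impose two extra
conditions on tableau states. The rules of~\cite{GS} are otherwise
unchanged, and neither the language nor the class of models is
restricted.

The main obstacle in the proof is that the relation of a coalition must
be the intersection of the relations of its members. Both~\cite{GS}
and~\cite{AGS} turn a Hintikka structure into a \emph{pseudo-model},
where this requirement is weakened, and then unravel the pseudo-model
into a tree, following Fagin, Halpern and Vardi~\cite{FHV}. W\'ang and
{\AA}gotnes~\cite{WA} shorten the corresponding argument for axiomatic
systems by building a tree of canonical paths directly. The simplest
passage from pseudo-models to models that we know of is the one used by
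Balbiani, van Ditmarsch and Lerouvillois~\cite[Section~4]{BDL}; see
also~\cite{BD}. It needs no trees: each member of a coalition holds a
set of states, and these sets are added, modulo~2, to the equivalence
class of the coalition.

The use of sums modulo~2 is thus not new. In cryptographic terms, it is
additive secret sharing carried out once for each coalition, as
in~\cite{BL}. Our observation is that it suffices to share one bit per
\emph{formula}, namely whether the formula belongs to the current
label. This can be done on the Hintikka structure itself. The
intermediate pseudo-model, the closing of its relations, and the
transfer of truth along a bisimulation all disappear, leaving a lemma
of a few lines and one induction. Moreover, the model extracted from a
tableau has singly exponential size, whereas unravelling gives an
infinite model and sharing sets of states gives a doubly exponential
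bound.

On the tableau side, we take two ideas from~\cite{AGS}: restricted
analytic cuts, and reading the Hintikka structure off the final
tableau. (For analytic cuts in sequent calculi for distributed
knowledge, see~\cite{MLS}.) The procedure of~\cite{AGS} has a special
expansion rule and an order of priority for eventualities, and separate
side conditions for cuts on the two kinds of modal formulae. We do not
analyse that procedure. Our two conditions take the place of these
devices, and they make both soundness and completeness a matter of a
few lines. The only result we quote without proof is the
\textbf{ExpTime} lower bound, which~\cite{GS} quotes as well.

Section~\ref{sec:syntax} fixes the logic. Sections~\ref{sec:hintikka}
and~\ref{sec:equivalence} define Hintikka structures and prove them
equivalent to models. Section~\ref{sec:tableaux} describes the
procedure, and Section~\ref{sec:correctness} proves it correct and
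bounds its cost.

\section{Syntax and semantics of \logic}
\label{sec:syntax}

Fix a set $\ap$ of atomic propositions and a finite non-empty set
$\Sigma$ of agents. A \emph{coalition} is a non-empty subset of
$\Sigma$; the letters $A$ and $B$ always stand for coalitions, and in
subscripts we write $a$ for $\{a\}$. Formulae are given by
\[
  \vp ::= p \mid \neg\vp \mid (\vp\wedge\vp) \mid \dk{A}\vp \mid
  \ck{A}\vp \qquad (p\in\ap).
\]
We call $\dk{A}\vp$ a \emph{$\mathbf{D}$-formula} and $\neg\ck{A}\vp$
an \emph{eventuality}. The \emph{length} of a formula is its number of
symbols, including the names of agents in subscripts.

\begin{definition}
  A \emph{structure} consists of a non-empty set $S$ of states and a
  binary relation $\R_A$ on $S$ for each coalition $A$. An
  \emph{$A$-path} is a sequence of states $s_0,\dots,s_m$, with
  $m\ge0$, in which each step $(s_i,s_{i+1})$ belongs to $\R_B$ for
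  some $B\subseteq A$.
\end{definition}

\begin{definition}
  A \emph{pseudo-model} is a structure with a labeling
  $L\colon S\to\mathcal{P}(\ap)$, in which all $\R_A$ are equivalence
  relations and $\R_A\subseteq\R_B$ whenever $B\subseteq A$. It is a
  \emph{(standard) model} if $\R_A=\bigcap_{a\in A}\R_a$ for all $A$.
\end{definition}

In a pseudo-model, $p$ is true at $s$ if $p\in L(s)$, and the Boolean
connectives have their usual meaning. Further,
\begin{itemize}
\item $\dk{A}\vp$ is true at $s$ if $\vp$ is true at every $t$ with
  $(s,t)\in\R_A$;
\item $\ck{A}\vp$ is true at $s$ if $\vp$ is true at the end of every
  $A$-path from $s$.
\end{itemize}
We write $\Th(s)$ for the set of formulae true at $s$. A set $\Theta$
is \emph{true at $s$} if $\Theta\subseteq\Th(s)$, and
\emph{satisfiable} in a pseudo-model if it is true at one of its
states.

Note that in a pseudo-model each step of an $A$-path belongs to $\R_a$
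for some $a\in A$. We use two further facts about pseudo-models.
\begin{description}
\item[(F1)] If $(s,t)\in\R_A$ and $B\subseteq A$, then $\dk{B}\psi$ has
  the same truth value at $s$ and $t$.
\item[(F2)] For each $a\in A$, the formulae $\ck{A}\vp$ and
  $\dk{a}(\vp\wedge\ck{A}\vp)$ are true at the same states.
\end{description}
The first holds because $s$ and $t$ have the same $\R_B$-class. In the
second, the implication from left to right holds because an $\R_a$-step
followed by an $A$-path is an $A$-path, and the converse holds because
$\R_a$ is reflexive.

\section{Hintikka structures}
\label{sec:hintikka}

A Hintikka structure is a partial description of a model. Its relations
are arbitrary, and each of its states is labeled with some formulae
that are meant to be true there.

\begin{definition}
  \label{def:expanded}
  A set $\D$ of formulae is \emph{fully expanded} if:
  \begin{itemize}
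  \item $\neg\neg\vp\in\D$ implies $\vp\in\D$;
  \item $\vp\wedge\psi\in\D$ implies $\vp,\psi\in\D$;
  \item $\neg(\vp\wedge\psi)\in\D$ implies $\neg\vp\in\D$ or
    $\neg\psi\in\D$;
  \item $\dk{A}\vp\in\D$ implies $\vp\in\D$;
  \item $\ck{A}\vp\in\D$ implies $\dk{a}(\vp\wedge\ck{A}\vp)\in\D$ for
    all $a\in A$;
  \item $\neg\ck{A}\vp\in\D$ implies
    $\neg\dk{a}(\vp\wedge\ck{A}\vp)\in\D$ for some $a\in A$.
  \end{itemize}
\end{definition}

This is Definition~3.1 of~\cite{GS}, with a misprint in the third
clause corrected and with two clauses omitted, as they are
in~\cite{AGS}. One of them passes from $\neg\dk{A}\neg\dk{B}\vp$ to
$\dk{A\cap B}\vp$ and is unsound (Example~\ref{ex:clause}). The other
passes from $\dk{A}\vp$ to $\dk{B}\vp$ for $B\supseteq A$. It holds in
every $\Th(s)$, so this section and the next remain correct word for
word if it is kept.

\begin{definition}
  A \emph{Hintikka structure} is a structure together with a set $H(s)$
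  of formulae for each state $s$, such that:
  \begin{description}
  \item[(H1)] no $H(s)$ contains both a formula and its negation;
  \item[(H2)] every $H(s)$ is fully expanded;
  \item[(H3)] if $\neg\dk{A}\vp\in H(s)$, then $\neg\vp\in H(t)$ for
    some $t$ with $(s,t)\in\R_A$;
  \item[(H4)] if $(s,t)\in\R_A$, then $H(s)$ and $H(t)$ contain the
    same formulae $\dk{B}\psi$ with $B\subseteq A$;
  \item[(H5)] if $\neg\ck{A}\vp\in H(s)$, then $\neg\vp\in H(t)$ for
    the end $t$ of some $A$-path from $s$.
  \end{description}
  A set $\Theta$ is \emph{satisfiable} in it if $\Theta\subseteq H(s)$
  for some $s$.
\end{definition}

\begin{lemma}
  \label{lm:easy}
  Every pseudo-model, labeled by $H(s)=\Th(s)$, is a Hintikka
  structure.
\end{lemma}

\begin{proof}
  Conditions (H1), (H3), (H5) and the Boolean clauses of (H2) restate
  truth conditions. The other clauses of (H2) follow from reflexivity
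  and (F2), and (H4) is (F1).
\end{proof}

\section{Equivalence of Hintikka structures and models}
\label{sec:equivalence}

Fix a Hintikka structure $\HS$, and let $\mathcal{D}$ be the set of
$\mathbf{D}$-formulae that belong to at least one of its labels. For
each $\dk{B}\psi\in\mathcal{D}$ we give one bit to every member of $B$.
The parity of these bits records whether the formula is in the current
label. Thus $B$ as a whole can tell whether it is, while any single
member of $B$ can change the answer unnoticed by the other agents.

\begin{definition}
  A \emph{sharing} of a state $s$ of $\HS$ is a family $x$ of bits
  $x(\delta,a)$, one for each $\delta=\dk{B}\psi\in\mathcal{D}$ and
  each $a\in B$, such that for every such $\delta$
  \[
    \sum_{a\in B}x(\delta,a)\text{ is odd}
    \quad\text{iff}\quad \delta\in H(s).
  \]
  We say that agent $a$ \emph{holds} the bit $x(\delta,a)$. The states
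  of the model $\M(\HS)$ are the pairs $(s,x)$ in which $x$ is a sharing
  of $s$. Its labeling is $L(s,x)=H(s)\cap\ap$, and its relations are
  given by
  \[
    (s,x)\sim_A(t,y) \quad\text{iff}\quad
    x\text{ and }y\text{ agree on all bits held by members of }A.
  \]
\end{definition}

Every state has a sharing, since coalitions are non-empty. Each
$\sim_A$ is an equivalence relation and is the intersection of the
$\sim_a$ with $a\in A$. So $\M(\HS)$ is indeed a standard model.

\begin{lemma}
  \label{lm:sharing}
  Let $(s,x)$ be a state of $\M(\HS)$.
  \begin{enumerate}
  \item[(a)] If $(s,x)\sim_A(t,y)$ and $\dk{A}\vp\in H(s)$, then
    $\dk{A}\vp\in H(t)$.
  \item[(b)] If $(s,t)\in\R_A$, then $(s,x)\sim_A(t,y)$ for some
    sharing $y$ of $t$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) All bits of $\dk{A}\vp$ are held by members of $A$, so they have
  the same sum in $x$ and in $y$.

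  (b) If $\delta=\dk{B}\psi$ lies in exactly one of $H(s)$ and $H(t)$,
  then $B\not\subseteq A$ by (H4). For each such $\delta$, flip
  $x(\delta,b)$ for one $b\in B\setminus A$. The result is a sharing of
  $t$, and no bit held by a member of $A$ has changed.
\end{proof}

\begin{lemma}
  \label{lm:truth}
  For every state $(s,x)$ of $\M(\HS)$, the set $H(s)$ is true at
  $(s,x)$.
\end{lemma}

\begin{proof}
  We show by induction on $\chi$, for all $(s,x)$ at once, that $\chi$
  is true at $(s,x)$ if $\chi\in H(s)$, and false there if
  $\neg\chi\in H(s)$. For atoms this follows from the definition of $L$
  and (H1). For negations and conjunctions it follows from the first
  three clauses of Definition~\ref{def:expanded}. In each of the four
  modal cases below, the inductive hypothesis for $\vp$ finishes the
  argument.

  Let $\dk{A}\vp\in H(s)$. Whenever $(s,x)\sim_A(t,y)$,
  Lemma~\ref{lm:sharing}(a) and (H2) give $\vp\in H(t)$.

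  Let $\neg\dk{A}\vp\in H(s)$. By (H3) and Lemma~\ref{lm:sharing}(b),
  there is $(t,y)$ with $(s,x)\sim_A(t,y)$ and $\neg\vp\in H(t)$.

  Let $\ck{A}\vp\in H(s)$. By (H2), $H(s)$ contains
  $\dk{a}(\vp\wedge\ck{A}\vp)$ for all $a\in A$, and hence contains
  $\vp$. If $(s,x)\sim_a(t,y)$ with $a\in A$, then
  Lemma~\ref{lm:sharing}(a) and (H2) give $\vp,\ck{A}\vp\in H(t)$.
  Repeating this step, we get $\vp\in H(t)$ for the end $(t,y)$ of
  every $A$-path from $(s,x)$.

  Let $\neg\ck{A}\vp\in H(s)$. By (H5), some $A$-path in $\HS$ leads
  from $s$ to a state $t$ with $\neg\vp\in H(t)$. Applying
  Lemma~\ref{lm:sharing}(b) to its steps in turn gives an $A$-path from
  $(s,x)$ to some $(t,y)$.
\end{proof}

\begin{theorem}
  \label{thm:hintikka}
  For any set $\Theta$ of formulae, satisfiability in a model,
  satisfiability in a pseudo-model, and satisfiability in a Hintikka
  structure are equivalent.
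\end{theorem}

\begin{proof}
  Every model is a pseudo-model. Lemma~\ref{lm:easy} leads from
  pseudo-models to Hintikka structures, and Lemma~\ref{lm:truth} leads
  from these back to models.
\end{proof}

\section{Tableaux for \logic}
\label{sec:tableaux}

\subsection{Overview of the procedure}

We keep the three phases of~\cite{GS}, whose design goes back to
Wolper~\cite{Wolper}. Starting from the input formula $\theta$, the
first phase grows a graph with two kinds of nodes, both of them sets of
formulae. A \emph{prestate} lists what some state is required to
satisfy, and the \emph{states} attached to it are the ways of meeting
that requirement. The second phase removes the prestates, and the third
removes the states that violate (H1), (H3) or (H5). Conditions (H2) and
(H4) will be secured by the choice of states.

\subsection{Construction phase}

\begin{definition}
  The \emph{closure} $\cl(\G)$ of a set $\G$ of formulae is the least
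  set $X\supseteq\G$ that is closed under subformulae and satisfies the
  following:
  \begin{itemize}
  \item if $\ck{A}\vp\in X$, then $\dk{a}(\vp\wedge\ck{A}\vp)\in X$ for
    all $a\in A$;
  \item if $\psi\in X$ is not a negation, then $\neg\vp\in X$ for every
    subformula $\vp$ of $\psi$, including $\psi$ itself.
  \end{itemize}
\end{definition}

The operator $\cl$ is monotone and idempotent. Let $\theta$ have length
$n$, and let $Y$ consist of its subformulae together with
$\vp\wedge\ck{A}\vp$ and $\dk{a}(\vp\wedge\ck{A}\vp)$ for each
subformula $\ck{A}\vp$ and each $a\in A$. Then $|Y|\le2n$, and
$Y\cup\{\neg\vp\mid\vp\in Y\}$ satisfies the closure conditions. Hence
$\cl(\theta):=\cl(\{\theta\})$ has at most $4n$ elements.

For $\chi=\neg\dk{A}\vp\in\D$, the formulae required of a witness for
$\chi$ are
\[
  \D[\chi]=\{\neg\vp\}
  \cup\{\dk{B}\psi\in\D\mid B\subseteq A\}
  \cup\{\neg\dk{B}\psi\in\D\mid B\subseteq A\}.
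\]
Note that $\D[\chi]\subseteq\cl(\D)$. We say that $\D$ \emph{decides}
$\psi$ if $\psi\in\D$ or $\neg\psi\in\D$.

\begin{definition}
  A fully expanded set $\D$ is \emph{saturated} if:
  \begin{description}
  \item[(S1)] whenever $\neg\ck{A}\vp\in\D$, the set $\D$ decides $\vp$
    and contains $\neg\dk{a}(\vp\wedge\ck{A}\vp)$ for \emph{all}
    $a\in A$;
  \item[(S2)] whenever $\chi=\neg\dk{A}\vp\in\D$, the set $\D$ decides
    every $\dk{B}\psi\in\cl(\D[\chi])$ with $B\subseteq A$.
  \end{description}
\end{definition}

By (F2), there is no need to guess which agent will lead towards the
fulfilment of an eventuality, and (S1) keeps all of them available.
Condition (S2) is an analytic cut, confined to formulae that a
successor might send back.

\begin{lemma}
  \label{lm:extension}
  Let $\G\subseteq\cl(\theta)$.
  \begin{enumerate}
  \item[(a)] Every minimal saturated superset of $\G$ is included in
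    $\cl(\G)$.
  \item[(b)] If $\G$ is true at a state $s$ of a model, then so is some
    minimal saturated superset of $\G$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We claim that if $\D$ is saturated, then so is $\D'=\D\cap\cl(\G)$.
  The clauses of Definition~\ref{def:expanded} and (S1) hold for $\D'$
  because each of them asks only for formulae in the closure of its
  premise. For (S2), let $\chi=\neg\dk{A}\vp\in\D'$, and let
  $\delta=\dk{B}\psi\in\cl(\D'[\chi])$ with $B\subseteq A$. Since
  $\D'[\chi]\subseteq\D[\chi]$, the set $\D$ decides $\delta$. Since
  $\D'[\chi]\subseteq\cl(\G)$, both $\delta$ and $\neg\delta$ lie in
  $\cl(\G)$. So $\D'$ decides $\delta$.

  The claim gives (a). For (b), the set $\Th(s)$ is saturated, because
  it is fully expanded, decides every formula, and obeys (F2). Thus
  $\Th(s)\cap\cl(\G)$ is a finite saturated superset of $\G$, and it
  includes a minimal one.
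\end{proof}

The construction starts with the single prestate $\{\theta\}$ and
applies the following rules until they add nothing new. A state or
prestate that is already present is reused.
\begin{description}
\item[\Rule{SR}] For a prestate $\G$, add every minimal saturated
  superset $\D$ of $\G$ as a state, and put $\G\Longrightarrow\D$.
\item[\Rule{DR}] For a state $\D$ that contains no pair
  $\psi,\neg\psi$, and for each $\chi=\neg\dk{A}\vp\in\D$, add
  $\D[\chi]$ as a prestate, and put $\D\arr{\chi}\D[\chi]$.
\end{description}
These are the rules of~\cite{GS}, with ``saturated'' in place of
``fully expanded''. By Lemma~\ref{lm:extension}(a), all nodes are
subsets of $\cl(\theta)$, so the construction terminates.

\subsection{Prestate elimination phase}

\begin{description}
\item[\Rule{PR}] Put $\D\arr{\chi}\D'$ whenever
  $\D\arr{\chi}\G\Longrightarrow\D'$, and then delete all prestates.
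\end{description}
The result is the \emph{initial tableau} $\T_0^\theta$. By
Lemma~\ref{lm:extension}(a), its arrows have the following property:
\begin{equation}
  \label{eq:arrow}
  \D\arr{\chi}\D' \quad\text{implies}\quad
  \D[\chi]\subseteq\D'\subseteq\cl(\D[\chi]).
\end{equation}

\subsection{State elimination phase}

An eventuality $\neg\ck{A}\vp$ is \emph{realized} at $\D$ if the
current tableau has a path, possibly of length $0$, from $\D$ to a
state containing $\neg\vp$, all of whose arrows are marked with
formulae $\neg\dk{B}\psi$ with $B\subseteq A$. States are removed one
at a time, together with their arrows, by the following rules.
\begin{description}
\item[\Rule{E1}] Remove $\D$ if it contains a formula and its negation.
\item[\Rule{E2}] Remove $\D$ if it contains some $\chi=\neg\dk{A}\vp$
  and no arrow marked $\chi$ leaves $\D$.
\item[\Rule{E3}] Remove $\D$ if it contains an eventuality that is not
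  realized at $\D$.
\end{description}
The rules may be applied in any order. When none applies, what remains
is the \emph{final tableau} $\T^\theta$.

\begin{definition}
  The final tableau is \emph{open} if one of its states contains
  $\theta$, and \emph{closed} otherwise.
\end{definition}

\section{Soundness, completeness, and complexity}
\label{sec:correctness}

As in~\cite{GS}, \emph{soundness} means that satisfiable formulae have
open tableaux, and \emph{completeness} is the converse. For soundness,
fix a model $\M$, and call a state of $\T_0^\theta$ \emph{good} if it
is true at some state of $\M$.

\begin{lemma}
  \label{lm:step}
  Let a state $\D$ of $\T_0^\theta$ be true at $s$, and let
  $\chi=\neg\dk{A}\vp\in\D$. If $(s,t)\in\R_A$ and $\vp$ is false at
  $t$, then $\D\arr{\chi}\D'$ for some state $\D'$ that is true at $t$.
\end{lemma}

\begin{proof}
  Being true at $s$, the set $\D$ contains no contradictory pair, so
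  \Rule{DR} has produced the prestate $\D[\chi]$. This prestate is true
  at $t$ by (F1). Now apply Lemma~\ref{lm:extension}(b).
\end{proof}

\begin{lemma}
  \label{lm:realized}
  Every eventuality $\neg\ck{A}\vp$ in a good state $\D$ is realized at
  $\D$ in $\T_0^\theta$ by a path of good states.
\end{lemma}

\begin{proof}
  There is an $A$-path $s_0,\dots,s_m$ in $\M$ such that $\D$ is true
  at $s_0$ and $\vp$ is false at $s_m$. We use induction on $m$. If
  $m=0$, then $\neg\vp\in\D$, since $\D$ decides $\vp$ by (S1).

  Otherwise, take $a\in A$ with $(s_0,s_1)\in\R_a$. By (S1), $\D$
  contains $\chi=\neg\dk{a}(\vp\wedge\ck{A}\vp)$. Since $\ck{A}\vp$ is
  false at $s_1$, Lemma~\ref{lm:step} gives an arrow $\D\arr{\chi}\D'$
  with $\D'$ true at $s_1$. By~\eqref{eq:arrow}, $\D'$ contains
  $\neg(\vp\wedge\ck{A}\vp)$. So either it contains $\neg\vp$, and we
  are done, or it contains $\neg\ck{A}\vp$, and the inductive
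  hypothesis applies to $\D'$ and $s_1,\dots,s_m$.
\end{proof}

\begin{theorem}[Soundness]
  \label{thm:sound}
  If $\theta$ is satisfiable in a model, then $\T^\theta$ is open.
\end{theorem}

\begin{proof}
  Let $\M$ be that model. By Lemma~\ref{lm:extension}(b), some good
  state contains $\theta$. As long as all good states are present, no
  rule applies to any of them: this is clear for \Rule{E1}, and follows
  from Lemma~\ref{lm:step} for \Rule{E2} and from
  Lemma~\ref{lm:realized} for \Rule{E3}. Hence no good state is ever
  removed.
\end{proof}

\begin{lemma}
  \label{lm:final}
  An open final tableau is a Hintikka structure satisfying $\theta$,
  where $H(\D)=\D$ and $\R_A$ consists of the arrows marked with
  formulae of the form $\neg\dk{A}\vp$.
\end{lemma}

\begin{proof}
  States are fully expanded, so (H2) holds. Conditions (H1), (H3) and
  (H5) hold because \Rule{E1}, \Rule{E2} and \Rule{E3} no longer apply;
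  for (H3) we also use~\eqref{eq:arrow}.

  For (H4), let $\D\arr{\chi}\D'$ with $\chi=\neg\dk{A}\vp$, and let
  $\delta=\dk{B}\psi$ with $B\subseteq A$. If $\delta\in\D$, then
  $\delta\in\D[\chi]\subseteq\D'$. If $\delta\in\D'$, then
  $\delta\in\cl(\D[\chi])$ by~\eqref{eq:arrow}, so $\D$ decides
  $\delta$ by (S2). Were $\neg\delta$ in $\D$, it would be in
  $\D[\chi]\subseteq\D'$, contrary to (H1). So $\delta\in\D$.
\end{proof}

\begin{theorem}[Completeness]
  \label{thm:complete}
  If $\theta$ has length $n$ and $\T^\theta$ is open, then $\theta$ is
  satisfiable in a model with at most $2^{5n}$ states.
\end{theorem}

\begin{proof}
  By Lemmas~\ref{lm:final} and~\ref{lm:truth}, $\theta$ is satisfiable
  in $\M(\T^\theta)$. The tableau has at most $2^{4n}$ states. Each
  $\mathbf{D}$-formula in $\cl(\theta)$ is a subformula of $\theta$, or
  is $\dk{a}(\vp\wedge\ck{A}\vp)$ for a subformula $\ck{A}\vp$ and some
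  $a\in A$. A sharing therefore has at most one bit for each occurrence
  of an agent's name in $\theta$, and each state has at most $2^n$
  sharings.
\end{proof}

The whole procedure takes time $2^{O(n)}$, with a constant independent
of $\Sigma$. Indeed, there are at most $2^{4n}$ nodes of each kind,
\Rule{SR} can be carried out by inspecting and comparing subsets of
$\cl(\theta)$, and each removal needs only reachability tests in a
graph of size $2^{O(n)}$. The model $\M(\T^\theta)$ can be listed
within the same bound. Halpern and Moses~\cite{HM} proved that, with at
least two agents, satisfiability is \textbf{ExpTime}-hard already for
formulae whose only modalities are the $\dk{a}$ and $\ck{\Sigma}$.
Thus, for $|\Sigma|\ge2$, satisfiability in \logic\ is
\textbf{ExpTime}-complete.

\section{Concluding remarks}

Distributed knowledge is handled by Lemma~\ref{lm:sharing}. Since an
agent's information is a list of bits, the relation of a coalition is
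an intersection by definition, and (H4) is just what is needed to lift
the edges of a Hintikka structure to the model. Common knowledge is
handled by (S1), which lets the tableau follow any path of a model. The
procedure remains incremental, in that it creates only nodes reachable
from $\{\theta\}$ and cuts only where (S1) or (S2) requires it. We make
no claim about how it compares in practice with the procedure
of~\cite{AGS}.

\appendix

\section{Examples}

The examples show why each repair is needed, and the first also
illustrates the model construction. Throughout, $\Sigma=\{a,b\}$, and
``printed'' refers to the definitions of~\cite{GS}, with only the
misprint in the clause for $\neg(\vp\wedge\psi)$ corrected.

\begin{example}
  \label{ex:clause}
  Let $\theta=\neg p\wedge\chi$, where
  $\chi=\neg\dk{a}\neg\dk{\Sigma}p$. Our tableau has the two states
  \[
    \D_0=\{\theta,\neg p,\chi\},\qquad
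    \D_1=\{\chi,\neg\neg\dk{\Sigma}p,\dk{\Sigma}p,p\},
  \]
  each with an arrow marked $\chi$ to $\D_1$. Neither is removed. The
  only $\mathbf{D}$-formula that belongs to a label is $\dk{\Sigma}p$,
  so a sharing is a pair of bits, the first held by $a$ and the second
  by $b$. The model has the states $(\D_0,00)$, $(\D_0,11)$,
  $(\D_1,01)$ and $(\D_1,10)$, and $p$ is true where the bits differ.
  Since $(\D_0,00)\sim_a(\D_1,01)$ and $\sim_\Sigma$ is the identity,
  $\theta$ is true at $(\D_0,00)$.

  The printed clause for $\neg\dk{A}\neg\dk{B}\vp$, however, puts
  $\dk{a}p$, and hence $p$, into every fully expanded set containing
  $\theta$. So this satisfiable formula has no Hintikka structure in
  the printed sense, and its printed tableau is closed.
\end{example}

\begin{example}
  Let $\theta=\neg p\wedge\chi$, where $\chi=\neg\dk{a}\neg\psi$ and
  $\psi=\dk{a}p\wedge q$. Since $\R_a$ is symmetric, $\chi$ implies
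  $p$, so $\theta$ is unsatisfiable. The printed procedure produces the
  states
  \[
    \{\theta,\neg p,\chi\},\qquad
    \{\chi,\neg\neg\psi,\psi,\dk{a}p,\dk{\Sigma}p,p,q\},
  \]
  each with an arrow marked $\chi$ to the second, and its tableau is
  open. Failures of this kind are the reason for the cuts
  in~\cite{AGS}. Under (S2), a state containing $\theta$ decides
  $\dk{a}p$. If it contains $\dk{a}p$, it contains both $p$ and
  $\neg p$. Otherwise, each of its $\chi$-successors contains both
  $\dk{a}p$ and $\neg\dk{a}p$. So our tableau is closed.
\end{example}

\begin{example}
  Let $\theta=\dk{a}\neg\ck{a}p$, which is true in a one-state model
  where $p$ is false. The printed procedure produces only the states
  \[
    \D_0=\{\theta,\dk{\Sigma}\neg\ck{a}p,\neg\ck{a}p,
    \neg\dk{a}(p\wedge\ck{a}p)\},\qquad
    \D_1=\D_0\cup\{\neg(p\wedge\ck{a}p)\}.
  \]
  Indeed, $\theta$ is passed to every successor and forces
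  $\neg\ck{a}p$ there, so a minimal expansion of
  $\neg(p\wedge\ck{a}p)$ never adds $\neg p$. The eventuality is
  therefore never realized, and the printed tableau is closed. Under
  (S1), a state containing $\neg\ck{a}p$ decides $p$, and the choice of
  $\neg p$ realizes the eventuality at once.
\end{example}

\end{document}
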